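# Beyond the Nested Criterion: The Complexity of Discounted Exponential Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential utility of the discounted return is a basic objective of risk-sensitive reinforcement learning. It is time-inconsistent, so algorithms often optimize a stationary nested criterion in its place. We determine what it costs to optimize the objective itself in a finite MDP with effective horizon $H=1/(1-\gamma)$. We first show that the nested Bellman equation is the bottom rung of a ladder of stationary contractions. With $K$ rungs, the ladder recovers the optimal value and a policy to within $O(H/\sqrt K)$, uniformly in the risk parameter $\beta$, the discount and the model. We then classify the planning problem for inputs written in binary. At accuracy $\varepsilon H$, it is solvable in polynomial time when $\varepsilon$ is inverse polynomial, PSPACE-complete when $\varepsilon$ is exponentially small, and EXPTIME-complete when $\varepsilon$ is doubly exponentially small. In particular, no polynomial-time algorithm finds an optimal action. This holds unconditionally, for every fixed nonzero rational value of $\beta H$. Finally, for $1/H\le|\beta|\le1$, we show that learning an $\varepsilon H$-optimal policy from a simulator takes $\widetilde\Theta(SAHe^{|\beta|H}/\varepsilon^2)$ samples, for all $\varepsilon$ up to order $1/(|\beta|H)$.

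## 1 Introduction

An agent that maximizes expected reward may accept rare but severe losses. Risk-sensitive reinforcement learning (RL) addresses this by changing the objective, and exponential utility is a classical choice (Howard & Matheson, 1972). One parameter $\beta$ sets the preference: negative values express risk aversion and positive values express risk seeking.

Discounting makes this *static* objective time-inconsistent. The effective risk parameter at time $t$ is $\beta\gamma^t$, and optimal policies depend on time (Jaquette, 1976; Chung & Sobel, 1987). Jonnalagadda et al. (2026) start from the static objective and build an actor-critic on the stationary *nested* criterion. Their worst-case bound on the gap between the two is of order $|\beta|H^3$, while returns lie in $[0,H]$. This leaves open whether stationary Bellman equations can reach the static objective at all, and how much computation and data that objective requires.

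We answer these questions for finite MDPs:

- **Stationary approximation.** A ladder of $O(\varepsilon^{-2})$ stationary Bellman equations solves the static problem to accuracy $\varepsilon H$. The resulting policy changes its action $O(\varepsilon^{-2})$ times in each state. The constants are absolute (Theorem 1).
- **Planning.** The problem is in P, PSPACE-complete or EXPTIME-complete, according to the accuracy requested (Theorem 2). Exact optimization is therefore provably intractable, although it is a linear program at $\beta=0$.
- **Learning.** We determine the minimax sample complexity under a generative model, up to factors polylogarithmic in that complexity (Theorem 3).

## 2 Related Work

Jaquette (1976) showed that the static problem has an ultimately stationary optimal policy. Chung & Sobel (1987) gave its dynamic program. Hau et al. (2023) truncate this program and obtain an algorithm whose number of value functions grows at least linearly with $H$. That is exponential in the encoding length of $\gamma$. We know of no published hardness result or minimax sample bound for this problem.

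The nested criterion is better understood. Thoppe et al. (2026) and Naskar et al. (2026) analyze Q-learning for it. Mortensen & Talebi (2025) and Bahrami et al. (2026) bound its sample complexity under a generative model. Essakine & Vernade (2026) treat undiscounted episodes. The nested operator is a sup-norm contraction, so its fixed point can be approximated to exponential accuracy in polynomial time by the algorithm of OpenAI (2026), as presented by Fearnley (2026). Our result separates the two criteria at that accuracy unless P = PSPACE.

The closest hardness result is that of Balaji et al. (2019), who prove EXPTIME-completeness for risk-neutral MDPs with a finite horizon given in binary. Like them, we simulate arithmetic with maxima inside a Bellman recursion. Our instances have no deadline, so a clock has to be extracted from the utility function. We also prove hardness of approximation. The simulation uses the stack encoding of Siegelmann & Sontag (1995) and folding maps as in Telgarsky (2016).

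The ladder is related to maturity randomization (Carr, 1998; Bouchard et al., 2005) and to the resolvent approximation of Crandall & Liggett (1971). Its analysis doubles variables, as in Crandall & Lions (1984). The learning bound uses total-variance arguments (Azar et al., 2013) and leave-one-out analysis (Agarwal et al., 2020).

## 3 Risk-Sensitive MDP

Consider an MDP with $S$ states, $A$ actions, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $R=\sum_{t\ge0}\gamma^tr_t$. For $\beta\ne0$ define

$$\rho_\beta[X]=\frac1\beta\log\mathbb E[e^{\beta X}],\qquad J_\beta(\pi,s)=\rho_\beta[R\mid s_0=s,\pi],\qquad J^*_\beta(s)=\sup_\pi J_\beta(\pi,s).$$

The supremum is over all randomized history-dependent policies. We write $b=\beta H$. A policy is *$\varepsilon H$-optimal* if its value is within $\varepsilon H$ of $J_\beta^*$ at every state. Norms are sup-norms.

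For a reward weight $x\in[0,1]$, let

$$(F_xu)(s)=\max_a\bigl\{x\,r(s,a)+\rho_\beta[u(s')\mid s,a]\bigr\},\qquad G_x(s)=\sup_\pi\rho_\beta[xR\mid s_0=s,\pi].$$

Both $\rho_\beta$ and $F_x$ are monotone and commute with the addition of constants. Hence they are nonexpansive. The classical dynamic program takes the following form.

**Lemma 1.** We have $G_x=\lim_nF_xF_{\gamma x}\cdots F_{\gamma^{n-1}x}0$, with error at most $\gamma^nxH$ after $n$ steps. Thus $G_x=F_xG_{\gamma x}$ and $J^*_\beta=G_1$.

## 4 Planning and Learning for the Static Objective

### 4.1 The Bellman Ladder

Fix an integer $K\ge1$. Imagine $K$ particles that each survive a time step with probability $\gamma$. We use the surviving fraction as a stationary substitute for $\gamma^t$. Put $B_{kj}=\binom kj\gamma^j(1-\gamma)^{k-j}$ and define

$$u_0=0,\qquad u_k=F_{k/K}\,\bar u_k,\qquad \bar u_k=\sum_{j=0}^kB_{kj}u_j\qquad(1\le k\le K).\tag{1}$$

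Given the lower rungs, the equation for $u_k$ is a $\gamma^k$-contraction and has a unique solution. For $K=1$ it reads $u=\max_a\{r+\rho_\beta[\gamma u]\}$. This is the discount-inside recursion of Jonnalagadda et al. (2026), which is the nested criterion with parameter $\gamma\beta$.

To choose a rung at run time, we use the penalty

$$D(k,x)=4H\sqrt{(k/K-x)^2+2k/K^2}.$$

**Algorithm 1 (Ladder planning).**

1. Solve (1) for $k=1,\dots,K$. Let $\pi_k(s)$ be a maximizing action, and let $\pi_0$ be arbitrary.
2. In state $s$ at time $t$, let $k$ be the largest maximizer of $u_k(s)-D(k,\gamma^t)$ over $0\le k\le K$. Play $\pi_k(s)$.

**Theorem 1.** For every MDP, $\beta\ne0$, $\gamma$ and $K$,

$$\|u_K-J^*_\beta\|\le6H/\sqrt K.$$

The policy of Algorithm 1 is $12H/\sqrt K$-optimal. In each state, its action changes at most $K$ times.

Appendix A gives the proofs of Lemma 1 and Theorem 1.

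### 4.2 The Complexity of Planning

An instance $M=(P,r,\gamma,\beta)$ consists of rational numbers written in binary, with total length $|M|$. The *value of an action* at $s$ is the best objective among policies that begin with that action.

The problem CHOICE takes $M$, a state with two actions, and an integer $k$ in unary that specifies an accuracy $\varepsilon$. It is promised that the values of the two actions differ by at least $\varepsilon H$. The task is to decide which is larger.

**Theorem 2.**

(a) One can compute $J^*_\beta$ to within $\varepsilon H$, together with an $\varepsilon H$-optimal deterministic Markov policy, in time polynomial in $|M|$ and $1/\varepsilon$. In particular, CHOICE is in P for $\varepsilon=1/k$.

(b) CHOICE is PSPACE-complete for $\varepsilon=2^{-k}$.

(c) CHOICE is EXPTIME-complete for $\varepsilon=2^{-2^k}$.

Both hardness results hold for every fixed rational $b=\beta H\ne0$, with two actions per state and rewards in $\{0,\frac12,1\}$.

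The running time in (a) relies on the contraction algorithm stated in Appendix A.3. No other theorem here depends on it. Multiplying all rewards by $1-\gamma$ shows that the hardness results also hold for every fixed rational $\beta\ne0$.

**Corollary 1.** Fix a rational $b\ne0$. There is $c>0$ such that the following hold.

(i) No polynomial-time algorithm finds an optimal first action.

(ii) Under the exponential time hypothesis, no algorithm approximates $J^*_\beta$ to within $\varepsilon H$ in time $\operatorname{poly}(|M|)\,(H/\varepsilon)^c$.

(iii) For all small $\varepsilon$, there is an MDP in which every $\varepsilon H$-optimal deterministic Markov policy changes its action at some state at least $\varepsilon^{-c}$ times.

Parts (i) and (iii) are unconditional. Parts (ii) and (iii) show that a power of $1/\varepsilon$ is needed in both the running time and the number of action changes. Appendix B proves the lower bounds.

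### 4.3 Learning from a Simulator

Now suppose the rewards are known and $P$ is accessible only through independent samples at chosen state-action pairs. Here the agent simulates the particles. Its augmented state is $x=(s,k)$, where $k$ evolves independently according to $B$. The reward is $(k/K)r(s,a)$, and the process ends when $k=0$.

Put $\ell=|b|+\log(SAH/(\varepsilon\delta))$ and $\eta=\varepsilon/20$. Let $C_1,C_2$ be sufficiently large absolute constants.

**Algorithm 2 (Ladder learning).**

1. Set $K=\lceil C_1\ell^4/\eta^2\rceil$ and $N=\lceil2C_2KHe^{|b|}\ell^2\rceil$.
2. Form the empirical kernel $\widehat P$ from $N$ samples at each $(s,a)$.
3. In the augmented empirical MDP, find a stationary deterministic policy $\hat\pi$ that maximizes $\rho_\beta$ of the undiscounted total reward from every augmented state.
4. Return the policy that starts with $k_0=K$, simulates $k_t$, and plays $\hat\pi(s_t,k_t)$, acting arbitrarily once $k_t=0$.

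**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $S,A,H\ge2$, $1/H\le|\beta|\le1$, $0<\varepsilon\le c/|b|$ and $0<\delta\le1/4$.

(a) Algorithm 2 uses at most $C\ell^6\,SAHe^{|b|}/\varepsilon^2$ samples. With probability at least $1-\delta$, its policy is $\varepsilon H$-optimal for the static objective.

(b) Any algorithm that returns an $\varepsilon H$-optimal policy with probability at least $3/4$ on every MDP uses at least $c\,|b|^{-3}SAHe^{|b|}/\varepsilon^2$ samples in expectation on some MDP.

For constant $\delta$, both $\ell$ and $|b|$ are at most logarithmic in the sample size. The upper bound has no additional term of higher order in $S$ or $H$. Appendix C gives the proof.

## 5 Conclusion

The static exponential-utility objective can be approximated by a number of stationary Bellman equations that depends only on the relative accuracy. At higher precision, planning is PSPACE-complete and then EXPTIME-complete. Up to polylogarithmic factors, learning costs $e^{|\beta|H}$ times the risk-neutral minimax rate.

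The hard instances have discount factors exponentially close to one. For (b) this is unavoidable unless P = PSPACE, because truncated dynamic programming is polynomial in $H$ and $\log(1/\varepsilon)$. Our results are tabular. The optimal exponent in the number of action changes, and the behavior of the ladder under function approximation, remain open.

## References

- Agarwal, A., Kakade, S., and Yang, L. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- Azar, M. G., Munos, R., and Kappen, H. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Bahrami, A., Mortensen, O., and Talebi, M. S. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.
- Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A., and Shirmohammadi, M. On the complexity of value iteration. *ICALP*, 2019.
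- Bouchard, B., El Karoui, N., and Touzi, N. Maturity randomization for stochastic control problems. *Ann. Appl. Probab.*, 2005.
- Carr, P. Randomization and the American put. *Rev. Financial Studies*, 1998.
- Chung, K.-J. and Sobel, M. Discounted MDP's: distribution functions and exponential utility maximization. *SIAM J. Control Optim.*, 1987.
- Crandall, M. and Liggett, T. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.*, 1971.
- Crandall, M. and Lions, P.-L. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.*, 1984.
- Essakine, A. and Vernade, C. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
- Fearnley, J. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
- Hau, J. L., Petrik, M., and Ghavamzadeh, M. Entropic risk optimization in discounted MDPs. *AISTATS*, 2023.
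- Howard, R. and Matheson, J. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- Jaquette, S. A utility criterion for Markov decision processes. *Management Science*, 1976.
- Jonnalagadda, C. S., Namboori, N. C., Ganguly, D. K., and Joseph, A. G. Beyond expectation: tail-sensitive RL through exponential utility. arXiv:2611.38566, 2026.
- Mortensen, O. and Talebi, M. S. Recursive entropic risk optimization in discounted MDPs: sample complexity bounds with a generative model. arXiv:2506.00286, 2025.
- Naskar, A., Vivek, T. A., Kumar, A., Thoppe, G., and Prashanth, L. A. Finite-time analysis of discounted exponential-utility reinforcement learning. arXiv:2608.01917, 2026.
- OpenAI. Strongly polynomial linear programming. Preprint, November 2026.
- Siegelmann, H. and Sontag, E. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
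- Thoppe, G., Prashanth, L. A., Naskar, A., and Bhat, S. Reinforcement learning for exponential utility: algorithms and convergence in discounted MDPs. arXiv:2605.08053, 2026.

## A The Bellman Ladder and the Planning Upper Bounds

### A.1 Proof of Lemma 1

The functional $\rho_\beta$ has the tower property. Randomizing an action cannot improve it, because $\mathbb E e^{\beta X}$ is linear in the law of $X$. Backward induction therefore identifies $F_x\cdots F_{\gamma^{n-1}x}0$ with the optimal value of the first $n$ weighted rewards. The remaining weighted rewards sum to a number in $[0,\gamma^nxH]$. Let $n\to\infty$. ∎

### A.2 Proof of Theorem 1

Write $y=k/K$. Since $\sum_jB_{kj}\,j/K=\gamma y$ and $y+\gamma yH=yH$, induction on $k$ gives $0\le u_k\le yH$. Equation (1) also holds at $k=0$, where every action is a maximizer.

**Step 1 (The penalty pays for the wrong weight).** Let $j\sim B_{k\cdot}$ and $y'=j/K$. Then $\mathbb Ey'=\gamma y$ and $\operatorname{Var}y'=\gamma(1-\gamma)y/K$. Hence

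$$\mathbb E\Bigl[(y'-\gamma x)^2+\frac{2y'}K\Bigr]=\gamma^2(y-x)^2+\frac{\gamma(3-\gamma)}2\cdot\frac{2y}K.$$

Both $\gamma^2$ and $\gamma(3-\gamma)/2$ are at most $1-1/(2H)$. Jensen's inequality gives

$$\mathbb ED(j,\gamma x)\le\Bigl(1-\frac1{4H}\Bigr)D(k,x)\le D(k,x)-|y-x|.\tag{2}$$

**Step 2 (Upper bound).** Put $\Psi_t^+(s)=\min_k\{u_k(s)+D(k,\gamma^t)\}\ge0$, and let $k$ attain the minimum at $s$. Averaging the inequalities $u_j\ge\Psi^+_{t+1}-D(j,\gamma^{t+1})$ gives $\bar u_k\ge\Psi^+_{t+1}-\mathbb ED(j,\gamma^{t+1})$. By (1) and (2), every action $a$ satisfies

$$\Psi^+_t(s)\ge y\,r(s,a)+|y-\gamma^t|+\rho_\beta[\Psi^+_{t+1}\mid s,a]\ge\gamma^tr(s,a)+\rho_\beta[\Psi^+_{t+1}\mid s,a].$$

Thus $\Psi^+_t\ge F_{\gamma^t}\Psi^+_{t+1}$. Lemma 1 yields $J^*_\beta\le\Psi^+_0\le u_K+D(K,1)$.

**Step 3 (The policy).** Put $\Psi^-_t(s)=\max_k\{u_k(s)-D(k,\gamma^t)\}$. Since $u_k\le yH$ and $D(k,x)\ge H|y-x|$, we have $\Psi_t^-\le\gamma^tH$.

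We allow a tolerance $\zeta\ge0$ for later use. Suppose that at each time $t<n$, a policy $\pi$ picks an index $k$ within $\zeta$ of this maximum, and then an action $a$ within $\zeta$ of the maximum in (1). Now $\bar u_k\le\Psi^-_{t+1}+\mathbb ED(j,\gamma^{t+1})$, so (2) gives

$$\Psi^-_t(s)\le2\zeta+\gamma^tr(s,a)+\rho_\beta[\Psi^-_{t+1}\mid s,a].$$

Iterating with the tower property,

$$J_\beta(\pi,\cdot)\ge u_K-D(K,1)-2n\zeta-\gamma^nH.\tag{3}$$

Take $\zeta=0$ and $n\to\infty$. Since $D(K,1)=4\sqrt2H/\sqrt K$, Steps 2 and 3 prove both error bounds.

**Step 4 (Number of changes).** For $k\ge1$,

$$\partial_xD(k,x)=\frac{4Hz}{\sqrt{1+z^2}},\qquad z=\frac{x-y}{\sqrt{2y/K}}.$$

For $k=0$ and $x>0$, the derivative is $4H$. Since $z$ decreases strictly in $y$, the derivative decreases strictly in $k$. So for $k<k'$, the difference $D(k,x)-D(k',x)$ increases with $x$. The largest maximizer in Algorithm 1 is therefore nonincreasing in $t$, and it changes at most $K$ times. This step uses no property of the numbers $u_k(s)$. ∎

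### A.3 Upper Bounds in Theorem 2

We use the following result.

**Contraction algorithm** (OpenAI, 2026; Fearnley, 2026, Theorem 4.1). *Let $g:[0,1]^S\to[0,1]^S$ be a sup-norm contraction with factor $\lambda<1$ that can be evaluated exactly at rational points in polynomial time. A point $v$ with $\|g(v)-v\|\le\tau$ can be found in time polynomial in $S$, the description of $g$, $\log(1/\tau)$ and $\log(1/(1-\lambda))$.*

One can evaluate $\rho_\beta$ to accuracy $\tau$ in time polynomial in the input length and $\log(1/\tau)$. To do so, subtract the largest exponent on the support. The argument of the logarithm then lies between the smallest positive transition probability and $1$.

**Step 1 (Solving a rung).** Given approximations to the lower rungs, let $g$ be the right side of (1), clipped to $[0,H]^S$. It is a monotone $\gamma$-contraction, but its values may be irrational.

Take a grid of mesh $h$ dividing $H$. At grid points, use rational approximations to $g$ in $[0,H]^S$ with error at most $h/(4SH)$. Interpolate linearly on the Kuhn triangulation, whose simplices are the coordinatewise increasing chains from a grid point $v$ to $v+h\mathbf1$.

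On each simplex, the partial derivatives of an output coordinate are its increments along the chain, divided by $h$. By monotonicity of $g$, their absolute values sum to at most $\gamma+1/(2H)$. The interpolant is thus a contraction with factor $1-1/(2H)$, and it is within $2h$ of $g$. Evaluating it exactly requires only $S+1$ grid values.

After rescaling, the contraction algorithm solves each rung to any residual $\tau$, in time polynomial in $|M|$, $K$ and $\log(1/\tau)$. This residual causes an error of at most $H\tau$. Errors in lower rungs are not amplified, because $\sum_{j<k}B_{kj}=1-\gamma^k$. The total error is at most $KH\tau$.

**Step 2 (Writing down the policy).** Take

$$K=\lceil(24/\varepsilon)^2\rceil,\qquad n=\lceil H\rceil\lceil\log_2(4/\varepsilon)\rceil,\qquad\zeta=\varepsilon H/(8n).$$

Compute every $u_k$ to within $\zeta/4$ and every action score to within $\zeta/2$. Choose $\pi_k$ greedily for these scores.

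Repeated squaring gives, on demand, a rational $x_t$ within $\min\{\zeta/(16H),\gamma^n/(3H)\}$ of $\gamma^t$ for any $t\le n$. This needs polynomially many bits, and the sequence $x_t$ is decreasing. We find the largest maximizer for the approximate data exactly, since each comparison involves only two square roots of rationals.

By Step 4 of Appendix A.2, this maximizer is monotone in $t$. Binary search finds its at most $K$ changes in each state. Keep the policy constant after time $n$. By (3), its loss is at most $\varepsilon H/2+2n\zeta+\gamma^nH\le\varepsilon H$.

To evaluate an action, add a copy of the initial state in which only that action is available. Accuracy $\varepsilon/3$ then decides CHOICE. This proves (a).

**Step 3 (Membership in (b) and (c)).** Run the recursion of Lemma 1 for $n=O(H\log(8/\varepsilon))$ steps, so that $\gamma^n\le\varepsilon/8$. Allow error $\varepsilon H/(8n)$ per step. The total error is at most $\varepsilon H/4$. The space used is $\operatorname{poly}(|M|,\log(1/\varepsilon))$, and the time is $H$ times such a polynomial. ∎

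## B Hardness of Planning

Fix a rational $b\ne0$ and set $\beta=b/H$. Constants in this appendix may depend on $b$.

### B.1 Signal Networks

Let $\varphi(z)=(e^{bz}-1)/b$ and $W_t(s)=\varphi(G_{\gamma^t}(s)/H)$. On $[0,1]$, the derivative of $\varphi$ lies in $[e^{-|b|},e^{|b|}]$. At a state with zero reward, Lemma 1 gives

$$W_t(s)=\max_a\sum_{s'}P(s'\mid s,a)W_{t+1}(s').\tag{4}$$

At an absorbing state with reward $c$, we have $W_t=\varphi(c\gamma^t)$. At every state, $W_t\to0$.

A *network* is a finite system of equations for sequences indexed by $t\ge0$. Cycles are allowed. There are two sources,

$$p(t)=\varphi(\gamma^t/2),\qquad q(t)=\varphi(\gamma^t).$$

Every other node has one of two types:

- *Linear:* $f(t)=\sum_ja_jf_j(t+1)$, with rational $a_j$ and $\sum_j|a_j|\le1$.
- *Rectifier:* $f(t)=\max\{f_j(t+1),0\}$.

**Lemma 2.** A network has a unique solution tending to zero as $t\to\infty$. In polynomial time one can build an MDP with states $f^+,f^-$ for each node such that $W_t(f^+)-W_t(f^-)=f(t)$.

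*Proof.* Make $p^+$ and $q^+$ absorbing, with rewards $\frac12$ and $1$. Let $p^-=q^-$ be an absorbing sink. All other rewards are zero.

For a linear node, $f^\pm$ moves with probability $|a_j|$ to $f_j^\pm$ if $a_j>0$, and to $f_j^\mp$ if $a_j<0$. It moves to the sink with the remaining probability. For a rectifier, the two actions at $f^+$ lead to $f_j^+$ and $f_j^-$, while $f^-$ leads to $f_j^-$.

By (4), the differences solve the network. The sup-distance between two solutions at time $t$ is at most their distance at time $t+1$, which gives uniqueness. ∎

For a node $f$, add a zero-reward *deciding state* whose two actions lead to $f^+$ and $f^-$. When it is the initial state, the sign of $f(1)$ determines the better action. The two action values differ by at least $He^{-|b|}|f(1)|$. It therefore suffices to encode hard problems in the sign of $f(1)$.

A *circuit* is an acyclic composition of rational linear maps and the map $z\mapsto z_+$. It computes a positively homogeneous function $\Phi$. We represent constants as multiples of one designated positive input, called the *unit*. Circuits then express $\min$, $\max$, absolute values, Boolean gates and $\operatorname{clip}(z)=z_+-(z-1)_+$.

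Arrange a circuit in $d$ layers, each of which is linear or consists of rectifiers and copies. Divide each linear layer by the larger of $1$ and its largest absolute row sum. By homogeneity, the result is a network that maps input signals $f$ to

$$\kappa\,\Phi(f(t+d)),\tag{5}$$

where $1/\kappa$ is the product of the divisors.

### B.2 Reading the Time

**Lemma 3.** Let $T=2^m$, and let $\mathcal C$ be a Boolean circuit with $m$ inputs, fan-in two and depth $d_{\mathcal C}$. In polynomial time one can choose an integer $H$ and build a network with a node

$$f(t)=\kappa\,p(t+d)\,\mathcal C(\min\{t,T-1\})\qquad\text{for all }t\ge0.$$

Here $d=O(m+d_{\mathcal C})$, $\kappa\le1$ is rational, and $H,1/\kappa\le2^{O(m+d_{\mathcal C})}$. Moreover, $p(t)\ge(1-2^{-7})p(0)$ for $t\le2(T+d)$.

*Proof.* The ratio of the sources is

$$z(t)=q(t)/p(t)=1+e^{b\gamma^t/2}.$$

As a function of real $t\ge0$ it is strictly monotone. For $H\ge2$, it satisfies $|z'(0)|=\Theta(1/H)$ and $|z''|=O(1/H^2)$. Therefore

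$$\frac{z(t)-z(0)}{z'(0)}=t+O(t^2/H).$$

Take $H$ to be a large constant multiple of $(T+d)^2$, where $d$ is the depth of the circuit described below. That depth does not depend on $H$. This choice also gives the last assertion of the lemma.

Rounding coefficients gives rationals $\alpha,\alpha'=O(H)$ such that $w(t)=\alpha z(t+d)+\alpha'$ is increasing and $|w(t)-t|\le\frac14$ on $[0,T]$. With $p$ as the unit, $w$ is the linear combination $\alpha q+\alpha'p$. Replace $w$ by $\min\{w,T-1\}$. For every integer $t\ge0$, the result is within $\frac14$ of $\min\{t,T-1\}$.

Suppose $w$ is within $\frac14$ of an integer $j\in[0,2^i-1]$, and put $\mu=(2^i-1)/2$. Then $\operatorname{clip}(2(w-\mu)+\frac12)$ is exactly the leading bit of $j$. The folded value $\mu-|w-\mu|$ is within $\frac14$ of the number formed by the remaining bits, complemented if the leading bit is one.

Apply this for $i=m,\dots,1$. The prefix parities of the extracted bits are the binary digits of $\min\{t,T-1\}$. Feed them to $\mathcal C$. All layers after the first have bounded row sums, so (5) proves the claim. ∎

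### B.3 PSPACE-Hardness

Consider a quantified formula $Q_nx_n\cdots Q_1x_1\,\psi$, with $\psi$ in 3-CNF and without repeated clauses. We let each variable oscillate on its own time scale. We then remove the quantifiers by averaging over time and thresholding.

Put $\delta=2^{-7}$, $T_i=\delta^{-3i}$, $T=T_{n+1}$ and $x_i(t)=\lfloor t/T_i\rfloor\bmod2$. Let $\psi_i(t)\in\{0,1\}$ be the value of $Q_ix_i\cdots Q_1x_1\psi$ at $x_{i+1}(t),\dots,x_n(t)$. It is constant on aligned blocks of length $T_{i+1}$. Call $t<T$ *$i$-good* if it lies in the first $1-\delta$ fraction of such a block.

We construct nodes $f_i$ and rationals $\kappa_i\in[2^{-O(n)},1]$ with the following property:

> The ratio $f_i(t)/(\kappa_ip(0))$ lies in $[0,1]$ for all $t$, and it is within $\delta$ of $\psi_i(t)$ whenever $t$ is $i$-good.

Lemma 3 supplies $f_0$, since each $x_i(t)$ is a binary digit of $t$.

Given $f_{i-1}$, put $\mu=T_i/\delta$ and add two linear nodes:

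$$g(t)=(1-1/\mu)g(t+1)+f_{i-1}(t+1)/\mu,\qquad e(t)=\kappa_{i-1}p(t+1).$$

Then $g(t)=\mathbb Ef_{i-1}(t+X)$, where $X\ge1$ is geometric with mean $\mu$. Let $f_i$ be the network (5) for the circuit

$$\min\{e,(4g-\theta e)_+\},\qquad\theta=\begin{cases}1/2&\text{if }Q_i=\exists,\\5/2&\text{if }Q_i=\forall.\end{cases}$$

Its delay $d_0$ can be taken at most $10$, and its scale is a constant. Let $\kappa_i$ be $\kappa_{i-1}$ times this scale. The range condition follows from $0<p(t)\le p(0)$.

Fix an $i$-good time $t$, and put $t'=t+d_0+X$. Let $v_0,v_1$ be the values of $\psi_{i-1}$ for $x_i=0,1$ in the block of length $T_{i+1}$ containing $t$. Each residue of $t'$ modulo $2T_i$ has probability at least $(1-2\delta)/(2T_i)$, because $(1-1/\mu)^{2T_i}\ge1-2\delta$. Measuring signals in units of $\kappa_{i-1}p(0)$, we have four estimates.

1. By Markov's inequality, $t'$ leaves the block with probability at most $2\mu/(\delta T_{i+1})=2\delta$.
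2. It falls in the last $\delta$ fraction of a block of length $T_i$ with probability at most $3\delta$.
3. Outside these two events, $|f_{i-1}(t')-v_{x_i(t')}|\le\delta$.
4. The mean $\mathbb Ev_{x_i(t')}$ is within $2\delta$ of $(v_0+v_1)/2$.

Thus $g(t+d_0)$ is within $8\delta=1/16$ of $(v_0+v_1)/2$, and $e(t+d_0)\in[1-\delta,1]$. If $\psi_i(t)=0$, these bounds give $4g-\theta e<0$. If $\psi_i(t)=1$, they give $4g-\theta e\ge5/4>e$. This completes the induction.

Finally, take $f(t)=\frac12f_n(t+1)-\frac14\kappa_np(t+1)$. Since time $2$ is $n$-good, $f(1)$ is positive exactly when the formula is true, and $|f(1)|\ge\kappa_np(0)/5$. We obtain a polynomial-size instance of CHOICE with

$$H\le2^{O(n)},\qquad1/\varepsilon\le2^{O(n)}.\tag{6}$$

This proves Theorem 2(b). ∎

### B.4 EXPTIME-Hardness

Fix a deterministic machine with two binary stacks that decides an EXPTIME-complete language. On an input of length $n$, it reaches an absorbing accepting or rejecting state within $N=2^{\operatorname{poly}(n)}$ steps.

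Encode a stack $a_1a_2\cdots$, read from the top, by $z=\sum_i(2a_i+1)4^{-i}\in[0,1]$. The stack operations are circuits:

- The indicator that the stack is nonempty is $\operatorname{clip}(4z)$.
- The top bit is $\operatorname{clip}(4z-2)$.
- Pushing $a$ gives $(z+2a+1)/4$.
- Popping gives $4z-2\operatorname{clip}(4z-2)-\operatorname{clip}(4z)$.
- For a bit $c$, the product $cz$ equals $(z+c-1)_+$.

One machine step is therefore a fixed circuit $\Phi$. It acts on a vector containing the unit, the indicators of the control states, and the two stacks. Let $X^0$ encode the initial configuration. Its entries lie in $[0,1]$.

Let $\kappa'$ and $d'-1$ be the scale and delay of the network for $\Phi$. Put $t_1=Nd'+3$, and take the least power of two $T>t_1+1$. Apply Lemma 3 to the test $t=t_1$. This gives a node $h$ that vanishes at every time except $t_1$, where $h(t_1)\ge2^{-\operatorname{poly}(n)}$. Close a feedback loop with linear nodes:

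$$X(t)=\tfrac12\kappa'\Phi(X(t+d'))+\tfrac12h(t+1)X^0.$$

Since $\Phi(0)=0$, there is a solution with $X(t)=0$ for $t\ge t_1$. By Lemma 2, it is the one realized by the MDP. It satisfies $X(t_1-1)=\frac12h(t_1)X^0$, and homogeneity gives

$$X(2)=\tfrac12h(t_1)(\kappa'/2)^N\,\Phi^N(X^0).$$

Let $f(t)$ be half the accepting coordinate of $X(t+1)$ minus half its rejecting coordinate. The sign of $f(1)$ gives the machine's answer, and $|f(1)|\ge2^{-2^{\operatorname{poly}(n)}}$. This proves Theorem 2(c). ∎

### B.5 Proof of Corollary 1

Part (i) follows from Theorem 2(c), since P $\ne$ EXPTIME by the time hierarchy theorem.

For (ii), apply Appendix B.3 with all quantifiers existential. By (6), such an algorithm decides 3-SAT on $n$ variables in time $2^{O(cn)}\operatorname{poly}(n)$. For small $c$, this contradicts the hypothesis.

For (iii), apply Lemma 3 to the last binary digit of $t$, with $T\ge16$, and call the node $f_0$. The node $\frac12f_0(t+1)-\frac14\kappa p(t+1)$ alternates in sign for $t\le T-2$, with magnitude at least $T^{-O(1)}$. Attach its deciding state. Add a zero-reward initial state that moves there with probability $1/T$ and otherwise stays put.

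Each arrival time in $\{1,\dots,T-3\}$ has probability at least $1/(4T)$. These times contain $T/2-2$ disjoint consecutive pairs. A policy with fewer than $T/4$ action changes at the deciding state errs in at least $T/8$ of the pairs. Its loss is therefore at least $T^{-O(1)}H$. Choose $T$ to be a power of two near a small power of $1/\varepsilon$. ∎

## C Sample Complexity

Throughout this appendix, $c$ and $C$ denote absolute constants that may change between lines. We fix $C_1$ first and $C_2$ second. Put $\Lambda=2e^{|b|}$.

### C.1 Replacing the Discount by Particles

Let $T_1,\dots,T_K$ be independent lifetimes with $\Pr(T_i>t)=\gamma^t$, and let $k_t=\#\{i:T_i>t\}$. Put

$$\widetilde R=\sum_t(k_t/K)r_t,\qquad\Xi=\sum_t|k_t/K-\gamma^t|.$$

Then $|\widetilde R-R|\le\Xi$ and $\mathbb E\Xi\le\sum_t\sqrt{\gamma^t/K}\le2H/\sqrt K$.

Changing $T_i$ to $T_i'$ changes $\Xi$ by at most $|T_i-T_i'|/K$. Its Doob martingale differences therefore satisfy $|d_i|\le(T_i+H)/K$. Also $\mathbb Ee^{T_i/(2H)}\le5$. For $\lambda=\sqrt K/(4H)$, the inequality $e^z\le1+z+z^2e^{|z|}$ gives

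$$\mathbb E[e^{\lambda d_i}\mid T_1,\dots,T_{i-1}]\le1+C/K.$$

Hence $\mathbb Ee^{\lambda\Xi}\le C$. Since $\lambda/|\beta|\ge\sqrt{C_1}\,\ell/(4\eta)$, a large $C_1$ ensures

$$\mathbb E\bigl[e^{2|\beta|\Xi};\,|\beta|\Xi>\eta\bigr]\le\eta e^{-|b|},\qquad\mathbb Ee^{2|\beta|\Xi}\le2.\tag{7}$$

For every policy, including one that observes the particles, $e^{\beta R}\le e^{|b|}\,\mathbb Ee^{\beta R}$ almost surely. Splitting on the event $|\beta|\Xi\le\eta$ shows that $\mathbb Ee^{\beta\widetilde R}/\mathbb Ee^{\beta R}$ lies in $[e^{-\eta}(1-\eta),e^\eta+\eta]$. Therefore

$$\bigl|\rho_\beta[\widetilde R]-\rho_\beta[R]\bigr|\le3\eta/|\beta|.\tag{8}$$

Let $\mathsf P=P\otimes B$ and $\widehat{\mathsf P}=\widehat P\otimes B$ be the augmented kernels. Put $m(x,a)=e^{\beta kr(s,a)/K}$ and $W^\pi(x)=\mathbb E_x^\pi e^{\beta\widetilde R}$. Write $m_t=m(x_t,a_t)$. By (7) and Cauchy–Schwarz, under any kernel and policy, and from any initial $k\le K$,

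$$\mathbb E[m_0\cdots m_j\mathbf1\{k_t>0\}]\le\Lambda\sqrt{K\gamma^t}\qquad\text{for all }j,t.\tag{9}$$

The usual verification argument thus applies. The optimal value is the unique solution of

$$W^*=\operatorname{opt}_a\,m\,\mathsf PW^*,\qquad W^*(\cdot,0)=1,$$

where opt is max for $\beta>0$ and min for $\beta<0$. A greedy stationary policy $\pi^*$ attains it. Define $\widehat W$ in the same way from $\widehat{\mathsf P}$. By (7) and Jensen's inequality, all these values lie in $[1,\Lambda]$ if $\beta>0$, and in $[1/\Lambda,1]$ if $\beta<0$.

### C.2 Concentration

Put $Y=\widehat W/W^*$, $Z=Y-1$, $\Delta=\|Z\|$ and $\nu=\Lambda\ell/N$. For each pair $(x,a)$, define

$$L(x')=\frac{W^*(x')}{\mathsf PW^*},\qquad Q(x')=\mathsf P(x')L(x'),\qquad I=\mathsf P[L\log L],$$

$$V=Q[(Y-Y(x))^2],\qquad e=\frac{(\widehat{\mathsf P}-\mathsf P)\widehat W}{\mathsf PW^*}.$$

**Lemma 4.** With probability at least $1-\delta$, every $(x,a)$ satisfies

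$$|e|\le C(1+\Delta)\bigl(\sqrt{\nu I}+\nu\bigr)+C\bigl(\sqrt{K\nu V}+K\nu\Delta\bigr).\tag{10}$$

The constant grows at most logarithmically with $C_2$.

*Proof.* Decompose

$$e=Y(x)(\widehat{\mathsf P}-\mathsf P)L+(\widehat{\mathsf P}-\mathsf P)[L(Y-Y(x))].$$

Each term is a centered average of $N$ samples, after integrating out the next particle count. That integration does not increase second moments or sup-norms.

The function $L$ is deterministic and at most $\Lambda$. Since $z\log z-z+1\ge(z-1)^2/(2\Lambda)$ on $[0,\Lambda]$, its variance is at most $2\Lambda I$. Bernstein's inequality and a union bound control the first term.

For the second term, fix $s$. For $w\in[0,\Lambda]^K$, solve the empirical Bellman equations with the values at $(s,1),\dots,(s,K)$ frozen to $w$. Call the solution $\widehat W^{s,w}$. It is independent of all samples drawn at $s$, and it equals $\widehat W$ when $w=\widehat W(s,\cdot)$. It is also $\Lambda$-Lipschitz in $w$. Indeed, it is the optimal value of a problem stopped on reaching $s$ or $k=0$, and the expected product of multipliers is at most $\Lambda$.

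For fixed $w$, form $Y$, $V$ and $\Delta$ from $\widehat W^{s,w}$. The function $L(Y-Y(x))$ has second moment at most $\Lambda V$ and magnitude at most $2\Lambda\Delta$. Apply Bernstein's inequality conditionally on the samples at other states. Take a union bound over all $(x,a)$ and over a grid of vectors $w$ with mesh $\nu/\Lambda^2$. The logarithm of the grid size is $O(K\ell)$, which gives the second term of (10).

Passing from the nearest grid point to $w=\widehat W(s,\cdot)$ changes $e$, $Y$, $\sqrt V$ and $\Delta$ by $O(\nu)$. Since $K\nu\le1$, this is absorbed in (10). ∎

### C.3 Proof of Theorem 3(a)

Work on the event of Lemma 4. Fix an initial augmented state $x_0$ and a policy $\pi\in\{\pi^*,\hat\pi\}$. Evaluate every state-action quantity at $a=\pi(x)$.

Put $g=m\,\mathsf PW^*/W^*$. Then $g\le1$ if $\beta>0$, $g\ge1$ if $\beta<0$, and $g=1$ for $\pi^*$. Using expectations in the true model, define

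$$\langle f\rangle=\frac1{W^*(x_0)}\sum_{t\ge0}\mathbb E^\pi\bigl[m_0\cdots m_{t-1}W^*(x_t)f(x_t)\mathbf1\{k_t>0\}\bigr].$$

The sum converges by (9). If $f$ vanishes at $k=0$, telescoping gives

$$\langle f-gQf\rangle=f(x_0).\tag{11}$$

Let

$$\Gamma=|W^\pi(x_0)/W^*(x_0)-1|,\qquad\mathcal E=\langle g|e|\rangle,\qquad U=\Delta+\mathcal E.$$

Applying (11) to $W^\pi/W^*-1$ gives $\langle|g-1|\rangle=\Gamma$, because $g-1$ has constant sign.

**Step 1 (Total weight).** Each term in the sum $\langle g\rangle$ is at most $1+\Gamma$. For $\beta>0$ this follows from $g\le1$. For $\beta<0$ it follows from $W^*\le W^\pi$. By (9), term $t$ is also at most $\Lambda^2\sqrt{K\gamma^t}$. Splitting the sum at $t=CH\ell$ gives

$$\langle g\rangle\le CH\ell(1+\Gamma).\tag{12}$$

**Step 2 (Total entropy).** Put $u=\log W^*$, so that $\|u\|\le\log\Lambda$. We have $I=Qu-u-\log g+\log m$, and hence

$$gI=(gQu-u)-(g-1)u-g\log g+g\log m.$$

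Use (11), the bounds $-g\log g\le|g-1|$ and $\log m\le|\beta|$, and (12). They give

$$\langle gI\rangle\le C\ell^2(1+\Gamma).\tag{13}$$

**Step 3 (Total variance of the error).** The empirical Bellman equation gives

$$Z-gQZ=ge+h.$$

For $\hat\pi$, we have $h=g-1$, so $\operatorname{sgn}(\beta)h\le0$. For $\pi^*$, the term $h$ is the slack in the empirical optimality equation, so $\operatorname{sgn}(\beta)h\ge0$. By (11),

$$\operatorname{sgn}(\beta)Z(x_0)\le\mathcal E\quad\text{for }\hat\pi,\qquad\operatorname{sgn}(\beta)Z(x_0)\ge-\mathcal E\quad\text{for }\pi^*.\tag{14}$$

In both cases $\Gamma\le\langle|h|\rangle=|Z(x_0)-\langle ge\rangle|\le U$.

Suppose for now that $\min\{\Delta,\Gamma\}\le1$. Then $\Delta\Gamma\le U$. Expanding the square gives

$$gV=(gQ[Z^2]-Z^2)+(g-1)Z^2+2Z(ge+h).$$

Another application of (11) yields

$$\langle gV\rangle\le\Delta^2\Gamma+4\Delta U\le5\Delta U.\tag{15}$$

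**Step 4 (Closing the bound).** Put $\alpha^2=K\nu H\ell\le1/C_2$. Note that $\nu H\ell^3\le\alpha^2\eta^2$. Sum (10) with weights $g$, apply Cauchy–Schwarz, and use (12), (13) and (15):

$$\mathcal E\le C\alpha\eta(1+\Delta)(1+\Gamma)+C\alpha\sqrt{(1+\Gamma)\Delta U}+C\alpha^2(1+\Gamma)\Delta.$$

We have $(1+\Delta)(1+\Gamma)\le1+3U$ and $(1+\Gamma)\Delta\le2U$. For large $C_2$, the right side is therefore at most $\eta+U/4$. Rearranging,

$$\mathcal E\le(4\eta+\Delta)/3.\tag{16}$$

We now check the supposition in Step 3. For $\pi^*$ we have $\Gamma=0$. For $\beta>0$ we have $\Gamma\le1$. For $\beta<0$, apply (14) and (16) to $\pi^*$ at every initial state. This gives $-1\le Z\le(4\eta+\Delta)/3$, so $\Delta\le1$. Thus (16) holds in every case.

Equations (14) and (16), applied at every $x_0$, imply $\Delta\le2\eta$. Hence $\mathcal E\le2\eta$ and $\Gamma\le4\eta$. In particular, $|\log(W^{\hat\pi}/W^*)|\le5\eta$ everywhere.

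Apply (8) to the returned policy and to an arbitrary competitor. The loss in the static objective is at most $11\eta/|\beta|\le\varepsilon H$. Finally, $SAN\le C\ell^6SAHe^{|b|}/\varepsilon^2$. ∎

### C.4 Proof of Theorem 3(b)

Take one absorbing state and $S-1$ ordinary states. For $\beta>0$, the reward is $1$ at the absorbing state and $0$ elsewhere. For $\beta<0$, exchange these rewards.

In the null model, each action at an ordinary state leads to absorption with probability $p=|\beta|e^{-|b|}/4\le1/(4H)$, and otherwise stays put. In alternative $(s,a)$, the probability at that one pair is $p(1+\operatorname{sgn}(\beta)\theta)$, where $\theta\le\frac12$.

Start at $s$ in this alternative. Let $\tau$ be the absorption time, and put $f_t=e^{|b|\gamma^t}-1$. Up to an additive constant, the objective is $\beta^{-1}\log(1+\mathbb Ef_\tau)$. Since $\gamma^j/(1-\gamma^j)\le H/j$,

$$\sum_{t\ge1}f_t\le H\sum_{j\ge1}\frac{|b|^j}{j\cdot j!}\le\frac{2e^{|b|}}{|\beta|}.$$

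Thus $0\le\mathbb Ef_\tau\le2p\sum_{t\ge1}f_t\le1$ for every policy.

Let $v_t=\mathbb E[f_\tau\mid\tau>t]$ under the policy that always plays $a$. Convexity gives $f_{t+1}\le\gamma f_t$, so $v_t\le2pHf_t\le f_t/2$. By telescoping, any other policy is worse in $\mathbb Ef_\tau$ by exactly

$$p\theta\sum_{t\ge0}\Pr(\tau>t,\ a_t\ne a)\,(f_{t+1}-v_{t+1}).\tag{17}$$

Put $n=\lceil1/|\beta|\rceil$. For $t<n$, we have $(1-2p)^t\ge\frac12$ and $|b|\gamma^{t+1}\ge\max\{|b|-2,1/16\}$. Hence $f_{t+1}\ge ce^{|b|}$.

Say that a policy *selects* $a$ at $s$ if, when fed the constant state sequence $s,s,\dots$, it plays $a$ more than $n/2$ times in expectation during its first $n$ steps. This definition does not depend on the model, and at most one action is selected at each state.

If a policy does not select $a$, then (17) is at least $cnp\theta e^{|b|}\ge c'\theta$. Its loss in the objective is at least $c'\theta/(2|\beta|)$. Choose $\theta=C|b|\varepsilon$, so that this loss exceeds $\varepsilon H$. The assumed range of $\varepsilon$ ensures $\theta\le\frac12$.

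A correct algorithm therefore selects $a$ at $s$ with probability at least $3/4$ under alternative $(s,a)$. Under the null model, at least $A-1$ actions at each ordinary state are selected with probability at most $1/2$.

One sample at $(s,a)$ contributes at most $4p\theta^2$ to the KL divergence between the two models. By the chain rule and Pinsker's inequality, each of these pairs is sampled at least $1/(32p\theta^2)$ times in expectation under the null model. Summing over them gives

$$\frac{(S-1)(A-1)}{32p\theta^2}\ge c\,\frac{SAHe^{|b|}}{|b|^3\varepsilon^2}.\qquad∎$$
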